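# THE POSITIVE SEMI-DEFINITE PROCRUSTES PROBLEM: SOLUTION IN THE 2-NORM, AND HARDNESS WITH ERRORS IN BOTH MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We solve the problem of minimising the 2-norm (spectral norm) of $AX-B$ over symmetric positive semi-definite $X$, extending Halmos's solution of the case $A=I$. For $A$ of full column rank, a minimiser is obtained from an invariant subspace of a Hamiltonian matrix and one scalar equation. The rank-deficient case reduces to this one. In the full rank case we find the dimension of the set of minimisers, and we show that, in exact arithmetic, the minimum is reached to within a factor $1+\varepsilon$ by polylogarithmically many matrix inversions. If errors are allowed in $A$ as well as in $B$, the same construction applies as long as the optimal correction is smaller than the least singular value of $A$. Without this restriction the problem is NP-hard in the 2-norm, in the Frobenius norm, and in every Schatten norm of rational order.

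*Keywords:* Procrustes problem, positive approximant, algebraic Riccati equation, matrix sign function, total least squares, NP-hardness.

## 1. Introduction.

Given $A,B\in\mathbb R^{m\times n}$ with $m\ge n$, consider the approximation problems

$$\gamma_S=\min_{X=X^T}\|AX-B\|,\qquad \gamma_P=\inf_{X\ge0}\|AX-B\|. \tag{1.1}$$

Here $\|\cdot\|$ is the 2-norm, and $X\ge Y$ ($X>Y$) means that $X$ and $Y$ are symmetric and $X-Y$ is positive semi-definite (definite). Such problems arise when the flexibility matrix of an elastic structure is fitted to measured forces and displacements. Brock [6] required this matrix to be positive definite.

Higham [16] used the singular value decomposition (SVD) to solve the symmetric problem in the Frobenius norm. He also raised the semi-definite problem, noted that it had been solved in the 2-norm when $A=I$, and left the general case open. The solution for $A=I$ is due to Halmos [15] (see [17] for its computation). If $B_1$ and $B_2$ are the symmetric and skew-symmetric parts of $B$, then

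$$\gamma_P=\min\{\gamma\ge\|B_2\|:\ B_1+(\gamma^2I+B_2^2)^{1/2}\ge0\}. \tag{1.2}$$

Later work on general $A$ has mostly concerned iterative methods for the Frobenius norm [1, 13, 22]. For the 2-norm, the best method we have found in the literature treats the problem as a semi-definite program [11]. There are $n(n+1)/2$ unknown elements, so each step of a general-purpose interior point method costs $O(n^6)$ operations.

In section 2 we extend (1.2) to general $A$. For $A$ of full rank, the symmetric matrices that fit the data to a given tolerance have a greatest member, and only this member need be tested for definiteness. We also determine when the minimiser is unique. In section 3 we give an algorithm for the full rank case whose cost, in exact arithmetic, exceeds that of an SVD only by logarithmic factors.

In an experiment the forces are also subject to error. This leads to a total least squares problem [14] with a semi-definiteness constraint. Direct methods are known when the size of the correction is measured by a trace expression that is not a norm [4]. In section 4 we solve the 2-norm problem when the optimal correction is less than the smallest singular value of $A$. We then prove that the unrestricted problem is NP-hard in the 2-norm and in every Schatten norm of rational order, including the Frobenius norm. Section 5 contains an example.

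The Riccati equation theory [18, 21] and the sign function iteration [7, 19] that we use are classical. We believe that the resulting solution of the semi-definite problem in (1.1), the bound on its cost, and the hardness theorem are new. We do not solve the Frobenius norm version of the semi-definite problem in (1.1).

## 2. Analysis.

Call $F$ *positive stable* if its eigenvalues have positive real parts. For such $F$ the equation $\Delta F+F^T\Delta=E$ has the unique solution

$$\Delta=\int_0^\infty e^{-F^Tt}Ee^{-Ft}\,dt, \tag{2.1}$$

which is positive (semi-)definite if $E$ is.

Let $M>0$, $C$ and $G=G^T$ be real $n\times n$ matrices. For symmetric $X$ define

$$\mathcal R(X)=XMX-XC-C^TX+G,\qquad F(X)=MX-C,$$

$$H=\begin{bmatrix}-C&M\\-G&C^T\end{bmatrix},\qquad T_X=\begin{bmatrix}I&0\\X&I\end{bmatrix}.$$

With $F=F(X)$ and $\Delta$ symmetric, multiplication gives

$$T_X^{-1}HT_X=\begin{bmatrix}F&M\\-\mathcal R(X)&-F^T\end{bmatrix}, \tag{2.2}$$

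$$\mathcal R(X-\Delta)=\mathcal R(X)-\Delta F-F^T\Delta+\Delta M\Delta. \tag{2.3}$$

The following facts are well known in control theory [18, 21]. We include a short proof.

**LEMMA 1.** *There is a symmetric $X_0$ with $\mathcal R(X_0)<0$ if and only if there is a symmetric $X_+$ with $\mathcal R(X_+)=0$ and $F(X_+)$ positive stable. In that case:*

(a) *$X_0$ may be chosen arbitrarily close to $X_+$;*

(b) *$\mathcal R(X)\le0$ implies $X\le X_+$, and $\mathcal R(X)<0$ implies $X<X_+$;*

(c) *$H$ has no eigenvalue on the imaginary axis, and the columns of $\begin{bmatrix}I\\X_+\end{bmatrix}$ span its invariant subspace for the right half-plane.*

**PROOF.** Suppose $X_+$ exists and put $F=F(X_+)$. Then (b) follows from (2.3) and (2.1), and (c) from (2.2). If $\Delta F+F^T\Delta=I$, then (2.3) gives $\mathcal R(X_+-t\Delta)<0$ for small $t>0$. This provides $X_0$ and proves (a).

Conversely, let $\mathcal R(X_0)<0$, $H_0=T_{X_0}^{-1}HT_{X_0}$ and $J=\begin{bmatrix}0&I\\I&0\end{bmatrix}$. By (2.2),

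$$JH_0+H_0^TJ=2\operatorname{diag}(-\mathcal R(X_0),M)>0.$$

Hence $H_0$ has no imaginary eigenvalue. By (2.1), $J$ is positive definite on the right half-plane invariant subspace of $H_0$ and negative definite on the left half-plane one. Both subspaces therefore have dimension $n$, and neither contains a nonzero vector whose first $n$ components vanish.

Transforming back, we obtain a real $X$ and a positive stable $F$ such that $F=MX-C$ and $XF=C^TX-G$. Then $XF+F^TX=X^TMX-G$ is symmetric. So $X$ is symmetric by (2.1), and $\mathcal R(X)=0$. ■

Now suppose $\operatorname{rank}(A)=n$, and for $\gamma\ge0$ take

$$M=A^TA,\qquad C=A^TB,\qquad G=B^TB-\gamma^2I.$$

Then $\mathcal R(X)=(AX-B)^T(AX-B)-\gamma^2I$. Thus $\|AX-B\|\le\gamma$ is the Riccati inequality $\mathcal R(X)\le0$. Moreover, $F(X)=A^T(AX-B)$, and $H$ becomes

$$H(\gamma)=\begin{bmatrix}-A^TB&A^TA\\ \gamma^2I-B^TB&B^TA\end{bmatrix}.$$

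We also need the Hermitian matrices

$$\Phi(t)=B^TB-(C+itI)^*M^{-1}(C+itI),\qquad t\in\mathbb R.$$

**THEOREM 1.** *Let $\operatorname{rank}(A)=n$.*

(a) *$\gamma_S$ is the largest $\gamma$ for which $H(\gamma)$ has an eigenvalue on the imaginary axis, and $\gamma_S^2=\max_t\lambda_{\max}(\Phi(t))$.*

(b) *For each $\gamma\ge\gamma_S$, the set of symmetric $X$ with $\|AX-B\|\le\gamma$ has a greatest element $X(\gamma)$. All singular values of $AX(\gamma)-B$ equal $\gamma$. If $\gamma>\gamma_S$, then $X(\gamma)=V_2V_1^{-1}$, where the columns of $\begin{bmatrix}V_1\\V_2\end{bmatrix}$ are any basis of the right half-plane invariant subspace of $H(\gamma)$. Also $X(\gamma_S)=\lim_{\gamma\downarrow\gamma_S}X(\gamma)$.*

(c) *The function $\varphi(\gamma)=\lambda_{\min}(X(\gamma))$ is continuous, concave, strictly increasing and unbounded, and*

$$\gamma_P=\min\{\gamma\ge\gamma_S:\ X(\gamma)\ge0\}. \tag{2.4}$$

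*Thus $\gamma_P=\gamma_S$ if $\varphi(\gamma_S)\ge0$, and otherwise $\gamma_P$ is the unique zero of $\varphi$. The matrix $X_P=X(\gamma_P)$ is a semi-definite minimiser, and every such minimiser $X$ satisfies $X\le X_P$.*

**PROOF.** (b): For $\gamma>\gamma_S$, apply Lemma 1 with $X_0$ a symmetric minimiser. Being the greatest element of a growing set, $X(\gamma)$ is nondecreasing in $\gamma$, and it is bounded below by $X_0$. It therefore has a limit as $\gamma\downarrow\gamma_S$. The limit satisfies $\mathcal R(X)=0$ at $\gamma_S$ and dominates every symmetric minimiser. We note that the eigenvalues of $F(X(\gamma_S))$ lie in the closed right half-plane.

(a): For $F=F(X(\gamma))$, expansion gives

$$(F-itI)^*M^{-1}(F-itI)=\gamma^2I-\Phi(t). \tag{2.5}$$

Taking $\gamma=\gamma_S$ shows that $\lambda_{\max}(\Phi(t))\le\gamma_S^2$ for all $t$. At $\gamma_S$ the matrix $F$ is not positive stable, since Lemma 1 would then supply a smaller residual. So $F$ has an eigenvalue $it$. For this $t$ the matrix (2.5) is singular, and $it$ is an eigenvalue of $H(\gamma_S)$ by (2.2). For $\gamma>\gamma_S$ there are no imaginary eigenvalues, by Lemma 1(c).

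(c): By the triangle inequality and maximality, for $\gamma\ge\gamma'\ge\gamma_S$ and $0\le\theta\le1$,

$$X(\gamma)\ge X(\gamma')+\frac{\gamma-\gamma'}{\|A\|}I, \tag{2.6}$$

$$X(\theta\gamma+(1-\theta)\gamma')\ge\theta X(\gamma)+(1-\theta)X(\gamma').$$

These inequalities and the limit in (b) give the properties of $\varphi$. Finally, if $X\ge0$ and $\|AX-B\|\le\gamma$, then $\gamma\ge\gamma_S$ and $X(\gamma)\ge X\ge0$. Since $\|AX(\gamma)-B\|=\gamma$, the remaining assertions follow. ■

Part (a) is an instance of the classical frequency-domain criterion for Riccati inequalities [21].

To recover Halmos's formula, let $A=I$, so that $\gamma_S=\|B_2\|$. For $\gamma>\gamma_S$ put $X=B_1+(\gamma^2I+B_2^2)^{1/2}$. Then $F(X)=X-B$ is $\gamma$ times an orthogonal matrix and has positive definite symmetric part. Hence $X=X(\gamma)$ by Lemma 1, and (2.4) becomes (1.2).

We next describe the set of minimisers. For $A=I$ this set was studied in [3, 5].

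**THEOREM 2.** *Let $\operatorname{rank}(A)=n$ and $F=A^T(AX_P-B)$. Let $\mathcal K$ be the smallest $F$-invariant subspace of $\mathbb R^n$ containing both $\ker X_P$ and the spectral subspace of $F$ for the imaginary axis. The semi-definite minimisers form a convex set of dimension $q(q+1)/2$, where $q=n-\dim\mathcal K$. In particular, $X_P$ is the only minimiser if and only if $\mathcal K=\mathbb R^n$.*

**PROOF.** By Theorem 1 and (2.3), $X_P-\Delta$ is a minimiser exactly when

$$0\le\Delta\le X_P,\qquad E:=\Delta F+F^T\Delta-\Delta M\Delta\ge0. \tag{2.7}$$

The first condition gives $\ker X_P\subseteq\ker\Delta$. If $\Delta v=0$, then $v^TEv=0$, so $0=Ev=\Delta Fv$. Thus $\ker\Delta$ is $F$-invariant. If $v\in\mathbb C^n$ and $\Delta(F-itI)v=0$, then $0\le v^*Ev=-v^*\Delta M\Delta v$, so $\Delta v=0$. Induction along Jordan chains now gives $\mathcal K\subseteq\ker\Delta$. The dimension is therefore at most $q(q+1)/2$.

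Conversely, let the columns of $V$ be an orthonormal basis of $\mathcal K^\perp$. Then $V^TF=F_1V^T$, where $F_1=V^TFV$ is positive stable. By (2.1), the symmetric $D$ with $DF_1+F_1^TD>0$ form a nonempty open set of positive definite $q\times q$ matrices. For each of them, $\Delta=tVDV^T$ satisfies (2.7) for small $t>0$. ■

It remains to remove the rank assumption. If $\operatorname{rank}(A)=r$ with $0<r<n$, take an SVD and partition conformally:

$$A=P\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix}Q^T,\qquad P^TBQ=\begin{bmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{bmatrix},\qquad \Sigma\in\mathbb R^{r\times r}.$$

**LEMMA 2.** *Let $\gamma_P'$ be the minimum for the full rank data $\begin{bmatrix}\Sigma\\0\end{bmatrix}$, $\begin{bmatrix}B_{11}\\B_{21}\end{bmatrix}$. Then $\gamma_P=\max\{\gamma_P',\ \|[B_{21}\ \ B_{22}]\|\}$.*

**PROOF.** With $Y=Q^TXQ$, the residual is orthogonally equivalent to

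$$\begin{bmatrix}\Sigma Y_{11}-B_{11}&\Sigma Y_{12}-B_{12}\\-B_{21}&-B_{22}\end{bmatrix}.$$

Its first block column and last block row give the lower bound.

Now let $\gamma$ exceed the stated maximum. Choose $Y_{11}>0$ so that the first block column has norm at most $\gamma$. The norm-preserving dilation theorem [10] states that if one block column and one block row of a $2\times2$ block matrix have norm at most $\gamma$, then the remaining block can be chosen so that the whole matrix has norm at most $\gamma$. This determines a suitable $Y_{12}$, and $Y_{22}=Y_{12}^TY_{11}^{-1}Y_{12}$ makes $Y\ge0$. ■

## 3. Computation.

Let $A$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and put $\kappa=\sigma_1/\sigma_n$. As in [17] for $A=I$, we locate $\gamma_P$ by bisection. We compute $X(\gamma)$ from Newton's iteration for the sign function of a Hamiltonian matrix [7, 19], with a scaling similar to that of [8]. Each candidate is checked directly, so $\gamma_S$ need not be known.

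Given $0<\varepsilon<1$, put $\delta=\varepsilon/4$, $c=\sqrt\delta/2$, and

$$k_0=\lceil\log_2\log_2(4\kappa)\rceil,\qquad k_1=\lceil\log_2(32(n+1)\delta^{-1}\ln(12\kappa/\delta))\rceil.$$

Define $a_0=c/\kappa$, $b_0=2$, $a_{j+1}=c$ and $b_{j+1}=(b_j/a_j)^{1/2}$. The scale factors are $g_j=(a_jb_j)^{1/2}$ for $j<k_0$, and $g_j=1$ thereafter.

**Algorithm PSP.**

1. Compute the SVD of $A$ and the symmetric Frobenius norm minimiser $X_{SP}$, as in [16]. With $M=A^TA$, set
$$\rho=\|AX_{SP}-B\|,\quad \mu=\max\{0,-\lambda_{\min}(M^{1/4}X_{SP}M^{1/4})\},\quad \beta=\rho+\mu.$$
If $\beta=0$, return $X_{SP}$. Otherwise set $l=\beta/(3\sqrt n)$, $u=\beta$ and $\hat X=X_{SP}+(\mu+\delta\beta)M^{-1/2}$.

2. If $u\le(1+\delta)l$, return $\hat X$. Otherwise set $\gamma=(lu)^{1/2}$.

3. Let $Z_0$ be the matrix $H(1)$ for the data $A/\sigma_1$, $B/\gamma$. Take $k_0+k_1$ steps of
$$Z_{j+1}=\tfrac12(g_j^{-1}Z_j+g_jZ_j^{-1}).$$
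Partition the last iterate $Z$ into $n\times n$ blocks, and let $Y$ be the symmetric part of $(\gamma/\sigma_1)Z_{12}^{-1}(I-Z_{11})$.

4. If all the inverses exist, $Y>0$ and $\|AY-B\|<(1+\delta)\gamma$, *accept* $Y$ by setting $u=\gamma$ and $\hat X=Y$. Otherwise set $l=\gamma$. Go to step 2.

*Cost.* Step 1, together with the formation of $A^TA$, $A^TB$ and $B^TB$, costs $O(mn^2)$ operations. Here its few SVDs and symmetric eigenvalue computations are charged at the customary rate. Each Newton step costs $O(n^3)$, as do the two Choleski factorisations that decide step 4.

**LEMMA 3.** *If $\gamma\ge(1+\delta)\gamma_P$, then $Y$ is accepted.*

**PROOF.** By scaling, assume $\sigma_1=\gamma=1$. Put $X=X(1)$ and $F=F(X)$. By (2.6), $X\ge\delta(1+\delta)^{-1}I$. It therefore suffices to prove that $Y$ exists and $\|Y-X\|\le\delta/4$. We work with

$$H'=T_X^{-1}Z_0T_X=\begin{bmatrix}F&M\\0&-F^T\end{bmatrix},\qquad \|F\|\le1,\quad\|H'\|\le2.$$

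*The spectrum.* Let $Fx=\lambda x$ with $\|x\|=1$, and put $w=\|M^{-1/2}x\|\in[1,\kappa]$. Taking $t=\operatorname{Im}\lambda$ in (2.5) gives

$$(\operatorname{Re}\lambda)^2w^2\ge1-\gamma_S^2\ge1-(1+\delta)^{-2}\ge\delta.$$

Also $|\lambda|w=\|M^{-1/2}A^T(AX-B)x\|\le1$. Thus $\operatorname{Re}\lambda\ge\sqrt\delta\,|\lambda|$ and $\sqrt\delta/\kappa\le|\lambda|\le1$. Define

$$\Omega(a,b)=\{z:\ \operatorname{Re}z\ge c|z|,\ a\le|z|\le b\}.$$

Then $\Omega_0=\Omega(a_0,b_0)$ contains the disc about $\lambda$ of radius $\sqrt\delta\,|\lambda|/3\ge\delta/(3\kappa)$. So on the boundaries of $\pm\Omega_0$,

$$\|(zI-H')^{-1}\|\le\frac{\|zI-H'\|^{2n-1}}{|\det(zI-H')|}\le(12\kappa/\delta)^{2n}. \tag{3.1}$$

*The scalar iteration.* If $z/g_j=re^{i\theta}$, the next iterate has real part $\frac12(r+r^{-1})\cos\theta$ and modulus at most $\frac12(r+r^{-1})$. Hence step $j<k_0$ maps $\Omega(a_j,b_j)$ into $\Omega(a_{j+1},b_{j+1})$. The quantity $c^2b_j/a_j$ is initially at most $\kappa$ and is replaced by its square root at each step. The first $k_0$ steps therefore map $\Omega_0$ into $\Omega(c,2/c)$. On this set $\zeta=(z-1)/(z+1)$ satisfies

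$$|\zeta|^2=1-\frac{4\operatorname{Re}z}{|z+1|^2}\le1-c\min\{|z|,|z|^{-1}\}\le1-\delta/8.$$

Each unscaled step squares $\zeta$, so at the end $|\zeta|\le(12\kappa/\delta)^{-2n-2}$ and $|z-1|\le4|\zeta|$.

*The matrix iteration.* The scalar iterates are odd rational functions with no zeros or poles in $\pm\Omega_0$. Hence all the $Z_j$ exist. The two boundaries have total length less than $8\pi$, so Cauchy's formula and (3.1) show that $Z'=T_X^{-1}ZT_X$ satisfies

$$\|Z'-\operatorname{sign}(H')\|\le16(12\kappa/\delta)^{-2}\le\delta/(8\kappa^2).$$

Since $\operatorname{sign}(H')$ commutes with $H'$,

$$\operatorname{sign}(H')=\begin{bmatrix}I&W\\0&-I\end{bmatrix},\qquad FW+WF^T=2M,$$

and $W>0$ by (2.1). If $Wv=\omega v$ with $\|v\|=1$, then $\kappa^{-2}\le v^TMv=\omega v^TFv\le\omega$. Thus $W\ge\kappa^{-2}I$, and $Z_{12}=Z_{12}'$ has an inverse of norm at most $2\kappa^2$. Finally $Z_{11}=Z_{11}'-Z_{12}X$, so

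$$\|Z_{12}^{-1}(I-Z_{11})-X\|=\|Z_{12}^{-1}(I-Z_{11}')\|\le\delta/4.$$

Taking the symmetric part does not increase this error. ■

**THEOREM 3.** *Let $\operatorname{rank}(A)=n$, $0<\varepsilon<1$ and $L=\log(2n/\varepsilon)$. In exact arithmetic, Algorithm PSP returns $\hat X\ge0$ with $\|A\hat X-B\|\le(1+\varepsilon)\gamma_P$, at a cost of*

$$O\big(mn^2+n^3L(L+\log\log4\kappa)\big)$$

*operations.*

**PROOF.** The Frobenius norm optimality of $X_{SP}$ gives $\rho\le\sqrt n\,\gamma_P$. The symmetric matrix $M^{1/4}(X_P-X_{SP})M^{1/4}$ is similar to $M^{1/2}(X_P-X_{SP})$, so its norm is at most $\|A(X_P-X_{SP})\|\le\gamma_P+\rho$. Since $X_P\ge0$, it follows that $\mu\le\gamma_P+\rho$. Hence $\beta\le3\sqrt n\,\gamma_P$.

If $\beta>0$, then after step 1 we have

$$l\le(1+\delta)\gamma_P,\qquad \hat X>0,\qquad \|A\hat X-B\|\le(1+\delta)u.$$

Step 4 preserves these relations, by Lemma 3. On termination the residual is at most $(1+\delta)^3\gamma_P\le(1+\varepsilon)\gamma_P$. There are $O(L)$ bisections, each with $O(L+\log\log4\kappa)$ Newton steps. ■

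## 4. Errors in both matrices.

Let $\|\cdot\|_{(p)}$ be the Schatten $p$-norm, so that $p=2$ gives the Frobenius norm and $p=\infty$ the 2-norm. The semi-definite total least squares problem is to find

$$\tau_p=\inf\{\|[E_A\ \ E_B]\|_{(p)}:\ (A+E_A)X=B+E_B\text{ for some }X\ge0\}.$$

Write $X=\tan\Theta$, where $\Theta$ is symmetric with eigenvalues in $[0,\pi/2)$. The constraint says that $[A+E_A\ \ B+E_B]$ annihilates $\begin{bmatrix}\sin\Theta\\-\cos\Theta\end{bmatrix}$, a matrix with orthonormal columns. Therefore

$$\tau_p=\inf_\Theta\|A\sin\Theta-B\cos\Theta\|_{(p)}. \tag{4.1}$$

Small corrections in the 2-norm are covered by section 2.

**LEMMA 4.** *Let $0<\gamma<\sigma_n(A)$, and take $M=A^TA-\gamma^2I$, $C=A^TB$ and $G=B^TB-\gamma^2I$. Then $\tau_\infty<\gamma$ if and only if the matrix $X_+$ of Lemma 1 exists and is positive definite.*

**PROOF.** By (4.1), $\tau_\infty<\gamma$ exactly when some $X\ge0$ satisfies $(AX-B)^T(AX-B)<\gamma^2(I+X^2)$. This is $\mathcal R(X)<0$. Since $M>0$, Lemma 1(a) and (b) apply. ■

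Thus $\tau_\infty$ can be found by bisection whenever $\tau_\infty<\sigma_n(A)$. Unless P = NP, no efficient method covers all data.

**THEOREM 4.** *Fix $p=\infty$ or a rational $p\ge1$. Given rational $A$, $B$ and $\varepsilon>0$, it is NP-hard to compute $\tau_p$ to within $\varepsilon$. This remains true when $m$ and all numerators and denominators are bounded by a polynomial in $n$.*

As in Shu's proof for the unbalanced orthogonal Procrustes problem [20], we use a large penalty whose minimisers are indexed by sign vectors. For $p=2$ our penalty is built from a quadratic matrix equation.

In what follows a graph on the vertices $1,\dots,k$ is given, and $D=\operatorname{diag}(1,\dots,k)$. We write $O^*(x)$ for a quantity whose norm is at most $x$ times a fixed polynomial in $k$. The parameter $\delta$ is now the reciprocal of an integer, which is taken to be a sufficiently large fixed polynomial in $k$.

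Let $K$ be the skew-symmetric matrix whose $(i,j)$ element, for $i<j$, is 1 if $ij$ is an edge and 0 otherwise. Consider the equations

$$Y^TY=D^2,\qquad Y-Y^T=2\delta K, \tag{4.2}$$

and the affine function

$$\ell(Y)=\sum_{\text{edges }i<j}c_{ij}\Big(y_{ij}-\frac{2\delta j}{i+j}\Big),\qquad c_{ij}=\frac{j^2-i^2}{4ij\delta}.$$

For $s\in\{\pm1\}^k$, let $\operatorname{cut}(s)$ be the number of edges $ij$ with $s_i\ne s_j$.

**LEMMA 5.** *For each $s$, (4.2) has a solution with $\ell(Y)=\operatorname{cut}(s)+O^*(\delta)$. Conversely, if $Y$ satisfies (4.2) with errors $O^*(\delta^2)$, then $\ell(Y)=\operatorname{cut}(s)+O^*(\delta)$ for some $s$.*

**PROOF.** Put $t_i=s_ii$, $T=\operatorname{diag}(t_i)$ and $Y=T+Z$. Then (4.2) is equivalent to

$$z_{ij}=\frac{2\delta t_jK_{ij}-(Z^TZ)_{ij}}{t_i+t_j},\qquad 1\le i,j\le k. \tag{4.3}$$

As $|t_i+t_j|\ge1$, the contraction mapping theorem gives a solution $Z=O^*(\delta)$. For an edge $i<j$, the element $y_{ij}$ is then within $O^*(\delta^2)$ of $2\delta j/(j+i)$ if $s_i=s_j$, and of $2\delta j/(j-i)$ otherwise. These two values differ by $1/c_{ij}$, which proves the first assertion.

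For the converse, the symmetric part $Y_1$ of $Y$ satisfies $Y_1=Y+O^*(\delta)$ and $Y_1^2=D^2+O^*(\delta)$. Since $Y_1$ commutes with its square, $Y_1D^2-D^2Y_1=O^*(\delta)$. So the off-diagonal elements of $Y_1$ are $O^*(\delta)$, and its $i$th diagonal element is $\pm i+O^*(\delta)$. Thus $Y=T+Z$ with $Z=O^*(\delta)$ for some $s$. Now (4.3) holds with error $O^*(\delta^2)$, and the same calculation applies. ■

**PROOF OF THEOREM 4.** *The case $p=2$.* We reduce from the maximum cut problem for unweighted graphs, which is NP-hard [12]. Put $U=\cos2\Theta$ and $V=\sin2\Theta$, so that $U^2+V^2=I$ and $0\le V\le I$. A row $(a^T,b^T)$ of $[A\ \ B]$ contributes

$$d(a,b)=\|(\sin\Theta)a-(\cos\Theta)b\|^2=\tfrac12a^T(I-U)a-a^TVb+\tfrac12b^T(I+U)b \tag{4.4}$$

to the squared norm in (4.1).

Take $n=3k$ and $P=(I-D^2)/4-\delta K/2$, and define the $3k\times k$ matrices

$$A_0=\begin{bmatrix}I\\0\\0\end{bmatrix},\quad B_0=\begin{bmatrix}I\\I\\0\end{bmatrix},\quad N=\begin{bmatrix}I\\P-I\\I\end{bmatrix},\quad N_Y=\begin{bmatrix}I\\-P-I\\Y\end{bmatrix}.$$

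They satisfy

$$A_0^TN_Y=A_0^TN,\qquad B_0^TN_Y=-B_0^TN, \tag{4.5}$$

$$N_Y^TN_Y-N^TN=Y^TY-D^2,\qquad N^TN_Y-N_Y^TN=Y-Y^T-2\delta K. \tag{4.6}$$

Let $a_j$, $b_j$ and $\nu_j$ be the columns of $A_0$, $B_0$ and $N$. Form the rows of $[A\ \ B]$ from the following pairs:

* $\delta^{-3}(a_j,b_j)$ and $\delta^{-3}(\nu_j,-\nu_j)$, for each $j$;
* $(0,h+\nu_j)$ and $(h-\nu_j,0)$, where $h=-\frac12c_{ij}e_{2k+i}$, for each edge $i<j$.

Let $Y_\Theta$ be the last block of $UN$. By (4.4), the squared norm in (4.1) is

$$f_0+\delta^{-6}\psi(\Theta)-\ell(Y_\Theta), \tag{4.7}$$

where $f_0$ is an explicitly computable rational constant and

$$\psi(\Theta)=\|(\sin\Theta)A_0-(\cos\Theta)B_0\|_{(2)}^2+\operatorname{trace}(N^TVN)\ge0.$$

We claim that

$$\tau_2^2=f_0-\max_s\operatorname{cut}(s)+O^*(\delta). \tag{4.8}$$

For the upper bound, let $Y$ solve (4.2) and put $N_\pm=(N\pm N_Y)/2$. By (4.5) and (4.6), the products $A_0^TN_-$, $B_0^TN_+$ and $N_-^TN_+$ vanish. For $t>0$ the matrix

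$$X=B_0B_0^T+tN_-N_-^T\ge0$$

therefore satisfies $XA_0=B_0$ and $XN_+=0$. Also

$$\cos^2\Theta=(I+X^2)^{-1}\le2(I+X)^{-1}\le2(I+tN_-N_-^T)^{-1},$$

so $\|(\cos\Theta)N_-\|^2\le2/t$. As $t\to\infty$, it follows that $VN\to0$ and $UN\to N_+-N_-=N_Y$. Hence $\psi(\Theta)\to0$ and $Y_\Theta\to Y$, and Lemma 5 gives the upper bound.

For the lower bound, note that always $\ell(Y_\Theta)=O^*(\delta^{-1})$. If $\psi(\Theta)\ge\delta^4$, then (4.7) is at least $f_0$. Otherwise, since $V^2\le V$, both $VN$ and $(\sin\Theta)A_0-(\cos\Theta)B_0$ have norm at most $\delta^2$. Multiplying the latter by $2N^T\sin\Theta$ and by $2N^T\cos\Theta$ yields

$$N^T(I-U)A_0=O^*(\delta^2),\qquad N^T(I+U)B_0=O^*(\delta^2).$$

These relations determine the first two blocks of $UN$. Comparison with (4.5) gives $UN=N_Y+O^*(\delta^2)$ for $Y=Y_\Theta$. Now $(UN)^T(UN)=N^TN-(VN)^T(VN)$, and $N^TUN$ is symmetric. So by (4.6), $Y_\Theta$ satisfies (4.2) with errors $O^*(\delta^2)$. Lemma 5 completes the proof of (4.8). An approximation to $\tau_2$ of inverse polynomial accuracy thus determines the maximum cut.

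*The case $1\le p<\infty$.* Let $\omega=\|[A\ \ B]\|$ for the data just constructed, and append the $2n$ rows of $\rho I_{2n}$, where $\rho\ge\omega$. This adds $\rho^2$ to each squared singular value of $A\sin\Theta-B\cos\Theta$. By Taylor expansion, uniformly in $\Theta$, the value for the new data is

$$\tau_p'=n^{1/p}\Big(\rho+\frac{\tau_2^2}{2n\rho}+O(\omega^4\rho^{-3})\Big),$$

with an implied constant depending only on $p$. For a polynomially large integer $\rho$, an approximation to $\tau_p'$ of inverse polynomial accuracy gives $\tau_2^2$ to within $1/4$.

*The case $p=\infty$.* It is NP-complete to decide whether the vertices of a graph can be divided into two classes so that each vertex has at most one neighbour in its own class [9]. Call such a division *good*. Take $n=k$, and let $\Gamma$ be four times the adjacency matrix, minus $5I$. A principal submatrix of $\Gamma$ is at most $-I$ if the corresponding induced subgraph has maximum degree at most one. Otherwise it has an eigenvalue at least $4\sqrt2-5>0.65$.

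Put $W=D\Gamma+\Gamma D$, and choose a polynomially bounded positive integer $\gamma$ that makes

$$\gamma^2I+\begin{bmatrix}W&-D/\delta\\-D/\delta&W\end{bmatrix}$$

diagonally dominant with positive diagonal. This integer matrix is a sum of polynomially many terms $zz^T$ with $z=e_i$ or $z=e_i\pm e_j$. Take these $z^T$ as the rows of $[A\ \ B]$. Writing $S=\sin\Theta$ and $R=\cos\Theta$, we obtain from (4.1)

$$\tau_\infty^2=\gamma^2+\inf_\Theta\lambda_{\max}(\Psi),\qquad \Psi=SWS+RWR+\delta^{-1}(SDR+RDS).$$

Suppose there is a good division, and partition accordingly. The choice $\Theta=\operatorname{diag}(-\delta\Gamma_{11},\ \frac\pi2I+\delta\Gamma_{22})$ is admissible. It gives

$$S=\operatorname{diag}(-\delta\Gamma_{11},I)+O^*(\delta^2),\qquad R=\operatorname{diag}(I,-\delta\Gamma_{22})+O^*(\delta^2),$$

and hence $\Psi=O^*(\delta)$. Thus $\tau_\infty^2\le\gamma^2+1/4$.

Conversely, suppose $\Psi\le\frac12I$ for some $\Theta$. Then the eigenvalues of $E=SDR+RDS$ are bounded above by $O^*(\delta)$. Since $SR\ge0$ and $D\ge I$, we have $\operatorname{trace}E\ge2\|SR\|\ge0$. Therefore both $E$ and $SR$ are $O^*(\delta)$.

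Let $\Pi$ be the spectral projector of $\Theta$ for eigenvalues below $\pi/4$. Then $R=\Pi+O^*(\delta)$ and $S=I-\Pi+O^*(\delta)$. The bound on $E$ now gives $\Pi D-D\Pi=O^*(\delta)$. So the off-diagonal elements of $\Pi$ are $O^*(\delta)$, and since $\Pi^2=\Pi$, we have $\Pi=\Pi_0+O^*(\delta)$ for a diagonal projector $\Pi_0$.

Let the columns of $Q$ be an orthonormal basis of the range of $\Pi$. Then $SQ=Q\Lambda$ with $\Lambda\ge0$ and $\Lambda=O^*(\delta)$. Also $DQ=QD_1+O^*(\delta)$, where $D_1=Q^TDQ\ge I$. Consequently

$$Q^T\Psi Q=D_1Y+YD_1+O^*(\delta),\qquad Y=Q^T\Gamma Q+\delta^{-1}\Lambda,$$

so $D_1Y+YD_1\le I$. Testing this on the eigenvectors of $Y$ gives $Y\le\frac12I$, and hence $Q^T\Gamma Q\le\frac12I$. It follows that $\lambda_{\max}(\Pi_0\Gamma\Pi_0)<0.65$.

Interchanging $S$ and $R$ gives the same bound for $I-\Pi_0$. So $\Pi_0$ defines a good division. If no good division exists, then $\tau_\infty^2\ge\gamma^2+1/2$. The two cases are distinguished by an approximation to $\tau_\infty$ of inverse polynomial accuracy. ■

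For $p=2$ the difficulty comes from the definiteness requirement. If $X$ is merely symmetric, $U+iV$ ranges over a dense set of symmetric unitary matrices. Then (4.4) and the Takagi factorisation show that the squared infimum is

$$\tfrac12\Big(\|[A\ \ B]\|_{(2)}^2-\|A^TA-B^TB+i(A^TB+B^TA)\|_{(1)}\Big).$$

## 5. Example and discussion.

The following example can be checked by hand. Let

$$A=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}-1&6\\-3&-2\end{bmatrix}.$$

The matrix $16I-\Phi(t)$ has positive trace and determinant $(t^2/2-16)^2$, so $\gamma_S=4$. Next take

$$X=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad AX-B=\begin{bmatrix}3&-4\\4&3\end{bmatrix},\qquad F(X)=\begin{bmatrix}6&-8\\4&3\end{bmatrix}.$$

The residual is 5 times an orthogonal matrix and $F(X)$ is positive stable, so $X=X(5)$ by Lemma 1. As $\lambda_{\min}(X)=0$, Theorem 1 gives $\gamma_P=5$ and $X_P=X$. The null vector $(1,-1)^T$ of $X$ is not an eigenvector of $F(X)$, so the minimiser is unique by Theorem 2.

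For comparison, $X_{SP}$ has eigenvalues $0.7$ and $-3.2$. Replacing the negative one by zero gives a residual of about $5.84$.

Because $X(\gamma)$ is a greatest element, it settles other constraints too. Let $\mathcal P$ be any set of symmetric matrices such that $X\in\mathcal P$ and $X'\ge X$ imply $X'\in\mathcal P$. For $A$ of full rank, a residual at most $\gamma$ is attainable in $\mathcal P$ exactly when $\gamma\ge\gamma_S$ and $X(\gamma)\in\mathcal P$. This covers a prescribed lower bound $X\ge X_0$, and a limit on the number of negative eigenvalues. Other cone constraints, treated in the Frobenius norm in [2], need not have this property.

Theorem 3 concerns exact arithmetic, and we have not carried out a rounding error analysis. Algorithm PSP forms $A^TA$, so the objections to normal equations raised in [16] apply to it. A provably stable implementation remains to be found.

## REFERENCES

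1. J. C. Allwright, *Positive semidefinite matrices: characterization via conical hulls and least-squares solution of a matrix equation*, SIAM J. Control Optim., 26 (1988), pp. 537–556.
2. L.-E. Andersson and T. Elfving, *A constrained Procrustes problem*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 124–139.
3. T. Ando, T. Sekiguchi and T. Suzuki, *Approximation by positive operators*, Math. Z., 131 (1973), pp. 273–282.
4. N. Bagherpour and N. Mahdavi-Amiri, *A new error in variables model for solving positive definite linear system using orthogonal matrix decompositions*, Numer. Algorithms, 72 (2016), pp. 211–241.
5. R. Bouldin, *Positive approximants*, Trans. Amer. Math. Soc., 177 (1973), pp. 391–403.
6. J. E. Brock, *Optimal matrices describing linear systems*, AIAA Journal, 6 (1968), pp. 1292–1296.
7. R. Byers, *Solving the algebraic Riccati equation with the matrix sign function*, Linear Algebra Appl., 85 (1987), pp. 267–279.
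8. R. Byers and H. Xu, *A new scaling for Newton's iteration for the polar decomposition and its backward stability*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 822–843.
9. L. Cowen, W. Goddard and C. E. Jesurum, *Defective coloring revisited*, J. Graph Theory, 24 (1997), pp. 205–219.
10. C. Davis, W. M. Kahan and H. F. Weinberger, *Norm-preserving dilations and their applications to optimal error bounds*, SIAM J. Numer. Anal., 19 (1982), pp. 445–469.
11. T. Fulová and M. Trnovská, *Solving constrained Procrustes problems: a conic optimization approach*, arXiv:2304.14961, 2023.
12. M. R. Garey, D. S. Johnson and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci., 1 (1976), pp. 237–267.
13. N. Gillis and P. Sharma, *A semi-analytical approach for the positive semidefinite Procrustes problem*, Linear Algebra Appl., 540 (2018), pp. 112–137.
14. G. H. Golub and C. F. Van Loan, *An analysis of the total least squares problem*, SIAM J. Numer. Anal., 17 (1980), pp. 883–893.
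15. P. R. Halmos, *Positive approximants of operators*, Indiana Univ. Math. J., 21 (1972), pp. 951–960.
16. N. J. Higham, *The symmetric Procrustes problem*, BIT, 28 (1988), pp. 133–143.
17. N. J. Higham, *Computing a nearest symmetric positive semidefinite matrix*, Linear Algebra Appl., 103 (1988), pp. 103–118.
18. P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, Oxford, 1995.
19. J. D. Roberts, *Linear model reduction and solution of the algebraic Riccati equation by use of the sign function*, Internat. J. Control, 32 (1980), pp. 677–687.
20. K. Shu, *The unbalanced Procrustes problem is NP-hard*, arXiv:2612.01913, 2026.
21. J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control, 16 (1971), pp. 621–634.
22. K. G. Woodgate, *Least-squares solution of $F=PG$ over positive semidefinite symmetric $P$*, Linear Algebra Appl., 245 (1996), pp. 171–190.
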